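# Observed Factors and Weak Factors: The Value of Joint Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract**

Does observing other factors help in estimating the risk premium of a given one? We answer this question in a Gaussian latent factor model by finding the minimax rate, up to constants, for every number of assets, sample length and profile of factor strengths. Each weak latent factor multiplies the sampling error by an explicit amount, and each additional linearly independent observed factor removes one multiplier. As a result, joint estimation can be consistent when no factor-by-factor procedure is. A closed-form estimator attains the rate without knowing the strengths or how many of the observed factors are informative. It remains consistent below the detection threshold of principal components, where no estimated portfolio hedges the factor.

**Key words:** risk premium, weak factors, minimax rate, ridge, mimicking portfolio, supervised PCA

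## 1 Introduction

A study of risk premia usually starts from a list of observed factors, which can be priced one at a time or all together. Giglio, Xiu and Zhang (2021), henceforth GXZ, report both versions of their supervised principal component estimator (SPCA) in their Table 4. Under their assumptions both are consistent. The full list matters for their central limit theorem, which requires the observed factors to span the latent ones. We ask whether the rest of the list carries information about the premium of its first entry, and how much.

Suppose that $N$ assets are observed for $T$ periods, and that $p$ latent factors have strengths at least $\lambda_1\ge\dots\ge\lambda_p\ge1$. Suppose also that the observed factors cover at least $k$ independent latent directions. We prove that the minimax error for the premium of the first observed factor is of order

$$
\rho_k=\min\left\{1,\ \frac1{\lambda_p}+\frac1{\sqrt T}\prod_{j=k}^{p}\left(1+\frac{N}{T\lambda_j^2}\right)\right\}.\tag{1}
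$$

For procedures that ignore the other observed factors, it is of order $\rho_1$. So each additional independent observed factor deletes one term of the product.

When all strength bounds equal $\lambda$, consistent estimation is possible exactly when

$$
\lambda\to\infty\quad\text{and}\quad \lambda\gg\sqrt{N/T}\;T^{-1/(4m)},\qquad m=p-k+1.\tag{2}
$$

If the strengths are comparable and the $d$ observed factors are in general position, the sharp value of $m$ falls to $\lceil p/d\rceil$.

For example, take $N=T^2$, $p=3$ and $\lambda=T^{1/3}$. With three independent observed factors, each premium can be estimated at rate $T^{-1/6}$. No procedure that treats these factors separately is uniformly consistent.

The estimator is based on ridge mimicking portfolios for each observed factor and for the constant, at several penalties. Their weights cannot be estimated in the regime of interest, but their means and covariances can. We estimate those moments and use the portfolios as a small set of test assets. The portfolios of the other factors act as controls for omitted latent factors.

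Our work is closest to the literature on risk premia with weak or omitted factors. The three-pass estimator of Giglio and Xiu (2021) assumes pervasive factors. GXZ show that it needs $\lambda_p\gg N/T$, as do their PLS and ridge estimators. The PCA inference theory of Fan, Yan and Zheng (2024) also works above that scale. SPCA avoids the restriction by assuming that the factors are pervasive within a subset of assets, which we do not assume. Anatolyev and Mikusheva (2022) handle weak observed factors, but not priced omitted factors or measurement error.

The factor path itself can be recovered when $\lambda_p\gg1+\sqrt{N/T}$ (Cai and Zhang, 2018; GXZ, footnote 7). This is the scale of the spectral transition of Baik, Ben Arous and Péché (2005), and the threshold (2) can lie polynomially below it. Fan, Ke and Liao (2021) and Wan et al. (2022) use observed proxies to improve estimates of factors and loadings. Zhu (2019) gives minimax results for other targets in weak factor models. We know of no earlier result that determines how the attainable error for a risk premium depends on the number of observed factors.

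Several ideas come from elsewhere. Kong and Valiant (2018) showed that explained variance can be estimated when no good predictor can be learned, using spectral moments and polynomial approximation. Counting the moments that determine a finitely supported measure is central to Wu and Yang (2020). Our Lemma 3 is a deterministic equivalent of the type in Knowles and Yin (2017), proved here uniformly in $N/T$ and in the strengths. The estimator uses the Pick and Loewner matrices of rational interpolation (Mayo and Antoulas, 2007), and Lemma 2 is a quantitative matrix fraction description (Kailath, 1980).

Section 2 presents the model, the estimator and the results. Section 3 concludes. The assumptions and proofs are in the appendix.

## 2 Methodology

### 2.1 Notation

For a series $a_t$, we write $A=(a_1,\dots,a_T)$ and denote its demeaned version by $\bar A$. The vector of ones is $\iota$, and $e_1$ is the first coordinate vector. The operator norm is $\|\cdot\|$, the $j$th singular value is $\sigma_j(\cdot)$, and $*$ denotes the conjugate transpose. For Hermitian $A$, the matrix $A_+$ replaces negative eigenvalues by zero. We set $\tau=1+\sqrt{N/T}$.

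The constants $c$ and $C$, and those implicit in $\lesssim$, $\asymp$ and $O(\cdot)$, depend only on $d$, the bound $K$ of Appendix A, and a fixed integer $\bar p\ge p$. We assume $N\ge p$ and $T>\bar p$.

### 2.2 Model Setup

We use the model of GXZ:

$$
r_t=\beta(\gamma+v_t)+u_t,\qquad g_t=\xi+\eta v_t+z_t.\tag{3}
$$

The excess returns $r_t\in\mathbb R^N$ and the factors $g_t\in\mathbb R^d$ are observed. The innovations $v_t\in\mathbb R^p$ are latent, with identity covariance. The vector of risk premia is $\gamma_g=\eta\gamma$, and its first entry is $\gamma_{g,1}$.

Let $\mathcal P_k$ be the class of models satisfying Assumptions A.1–A.3. The shocks are Gaussian with unknown bounded covariances, $\sigma_j(\beta)^2\ge\lambda_j$ for all $j$, and $\sigma_k(\eta)$ is bounded away from zero. Pervasive and weak factors may coexist, and no eigenvalue gaps are required. The case $k=p$ is the rank condition in Theorem 2 of GXZ.

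### 2.3 Limits on Any Estimator

**Theorem 1.** *(a) Every estimator $\hat\gamma$ satisfies*

$$
\sup_{\mathcal P_k}\mathrm E\big(|\hat\gamma-\gamma_{g,1}|\wedge1\big)\gtrsim\rho_k .
$$

*(b) If $\hat\gamma$ uses only the returns and the first observed factor, the same supremum is $\gtrsim\rho_1$.*

The term $1/\lambda_p$ arises because a bounded amount of variance can be attributed either to factors or to idiosyncratic errors. The product term remains even if $\Sigma_u=I$ is known and the researcher is told which assets load on which latent factor. Selecting test assets therefore cannot remove it. This does not conflict with the consistency of SPCA, since the models that produce the product have diffuse loadings.

A heuristic explains the exponent. With one observed factor and strengths of order $\lambda$, the returns reveal the moments $\eta(\beta^\top\beta)^j\gamma$ for $j\ge1$. These have size $\lambda^j$ and noise $\tau^j/\sqrt T$. The premium is the missing moment at $j=0$. Recovering it takes $2p$ moments, the last of which has relative error $(\tau/\lambda)^{2p}/\sqrt T$. Further observed factors make the moments matrix valued, so fewer are needed.

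### 2.4 Our Solution: Pooling Ridge Portfolios

Put $y_t=((g_t-\xi)^\top,1)^\top$, $W=(\eta^\top,\gamma)$ and $M=I+\gamma\gamma^\top$. The projection of $y_t$ on $\gamma+v_t$ has second moment matrix $\Theta=W^\top M^{-1}W$. Partitioning it into blocks of sizes $d$ and $1$ gives

$$
\gamma_g=\frac{\Theta_{12}}{1-\Theta_{22}},\qquad 1-\Theta_{22}=\frac1{1+\|\gamma\|^2}.\tag{4}
$$

We estimate $\Theta$ by projecting $y_t$ on ridge portfolios.

**Algorithm 1 (Joint Estimator of Risk Premia).**

*Inputs:* $R$ (not demeaned), $\bar G$ and $\bar p$.

*S1.* Let $\ell_1\ge\dots\ge\ell_T$ be the eigenvalues of $\Gamma=T^{-1}R^\top R$, and let $\hat\tau=\tau+\ell_{\bar p+1}-\ell_T$. With $\mathrm i=\sqrt{-1}$, set for $j=1,\dots,\bar p$

$$
\mu_j=-\ell_T+3\mathrm i j\hat\tau,\qquad \kappa_j^{-1}=\frac1{T-\bar p}\sum_{t>\bar p}\frac1{\ell_t+\mu_j}.
$$

*S2.* With $\hat Y=(\bar G^\top,\iota)^\top$, compute

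$$
\hat H_j=T^{-1}\hat Y\big(I-\kappa_j(\Gamma+\mu_jI)^{-1}\big)\hat Y^\top,\qquad
\hat L_{jl}=\frac{\kappa_j^*\hat H_j^*-\kappa_l\hat H_l}{\kappa_j^*-\kappa_l}.
$$

*S3.* Form $\hat H=(\hat H_1,\dots,\hat H_{\bar p})$ and the Hermitian block matrix $\hat L=(\hat L_{jl})$. Set

$$
\hat\Theta=\operatorname{Re}\big[\hat H(\hat L_++T^{-1/2}I)^{-1}\hat H^*\big].
$$

*Output:* $\hat\gamma_g=\hat\Theta_{12}/(1-\hat\Theta_{22})$, or zero if the denominator vanishes.

The sample penalty $\mu_j$ acts like the population penalty $\kappa_j$. Its negative real part offsets the shrinkage caused by idiosyncratic noise, which is the term $B$ in Proposition 3 of GXZ. Its imaginary part keeps the inverse stable. The matrix $\hat H$ estimates the cross moments of the ridge portfolios with $y_t$, and $\hat L$ estimates their own second moments.

**Theorem 2.** *For every $k$ and every profile of strengths, Algorithm 1 satisfies*

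$$
\sup_{\mathcal P_k}\mathrm E\big(\|\hat\gamma_g-\gamma_g\|\wedge1\big)\lesssim\rho_k .
$$

*Without Assumption A.3, the bound holds with $\rho_1$.*

Theorems 1 and 2 immediately give the following.

**Corollary 1.** *The minimax risk on $\mathcal P_k$ is of order $\rho_k$ for joint estimation and $\rho_1$ for factor-by-factor estimation. If all $\lambda_j=\lambda$ and $T\to\infty$, uniform consistency is possible if and only if (2) holds, with $m=p-k+1$ and $m=p$ respectively. In either case, the rate $T^{-1/2}$ is attainable if and only if $\lambda_p\gtrsim\sqrt T+\sqrt{N/T}$.*

In particular, Algorithm 1 is consistent throughout the regime $N/(T\lambda)\to B$, $\lambda\to\infty$, in which GXZ show that the standard estimators fail.

### 2.5 The Generic Case

In the worst case, each extra observed factor is informative about only one latent direction. It does more when it loads on several directions of different strengths. Let $\mathcal Q_m$ be the class given by Assumptions A.1 and A.4. There all strengths are of order $\lambda$, and the columns of $(\beta^\top\beta/\lambda)^j\eta^\top$, $0\le j<m$, span $\mathbb R^p$ in a well-conditioned way.

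**Theorem 3.** *For $p/d\le m\le p$, the minimax risk for $\gamma_{g,1}$ on $\mathcal Q_m$ is of order*

$$
\min\left\{1,\ \frac1\lambda+\frac1{\sqrt T}\left(1+\frac N{T\lambda^2}\right)^m\right\},
$$

*and Algorithm 1 attains it.*

For $m=\lceil p/d\rceil$, the proof exhibits a pair $(\beta^\top\beta,\eta)$ whose columns span. Spanning is the nonvanishing of a polynomial, so it holds for almost every pair, with a condition number that depends on the pair. Extra observed factors thus subtract from the exponent in the worst case and divide it in general position.

### 2.6 Pricing without Hedging

GXZ tune SPCA by the out-of-sample $R^2$ of its hedging portfolio. Below the spectral threshold, this $R^2$ vanishes for every method.

**Proposition 1.** *Let Assumption A.1 hold with $\Sigma_u=I$. Draw the entries of $\beta$ independently from $\mathcal N(0,2\lambda/N)$, where $\lambda\ge1$. For any nonzero weights $\hat w$ computed from the sample,*

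$$
\mathrm E\,\mathrm{Corr}^2\big(\hat w^\top r_{T+1},\,g_{1,T+1}\mid\beta,\text{sample}\big)\lesssim T\lambda^2/N .
$$

All strengths exceed $\lambda$ with probability tending to one as $N\to\infty$. Hence, when (2) holds and $\lambda\ll\sqrt{N/T}$, the premium can be estimated although no hedge can be learned.

## 3 Conclusions

When every latent factor has strength at least of order $\sqrt{N/T}$, joint and separate estimation have the same minimax rate. Below that level, the list of observed factors can decide whether a premium is estimable at all. A factor whose own premium is of no interest may therefore be worth including.

These results concern rates, with Gaussian shocks independent over time and a fixed number of factors. We have not studied finite-sample performance or limiting distributions.

## A Model Assumptions

Fix $K\ge K_0$, where $K_0$ is a sufficiently large constant depending only on $p$.

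**Assumption A.1.** *Model (3) holds with $v_t\sim\mathcal N(0,I_p)$, $u_t\sim\mathcal N(0,\Sigma_u)$ and $z_t\sim\mathcal N(0,\Sigma_z)$, independent of each other and over time. The eigenvalues of $\Sigma_u$ and $\Sigma_z$ lie in $[1/K,K]$, and $\|\gamma\|,\|\eta\|\le K$.*

**Assumption A.2.** *$\sigma_j(\beta)^2\ge\lambda_j$ for $j\le p$, where $\lambda_1\ge\dots\ge\lambda_p\ge1$.*

**Assumption A.3.** *$\sigma_k(\eta)\ge1/K$, where $1\le k\le p\wedge d$.*

Write $\mathrm{Kr}(B,X)=(X,BX,\dots,B^{m-1}X)$.

**Assumption A.4.** *For a given $\lambda\ge1$, we have $\lambda I\preceq\beta^\top\beta\preceq K\lambda I$ and $\sigma_p(\mathrm{Kr}(\beta^\top\beta/\lambda,\eta^\top))\ge1/K$.*

## B Mathematical Proofs

We use two standard facts.

**(F1)** Let $\zeta_1,\dots,\zeta_N$ be independent $\mathcal N(0,I_T)$ vectors, and let $0\le s_i\le K$. With probability at least $1-2e^{-T}$,
$$\Big\|\sum_is_i(\zeta_i\zeta_i^\top-I)\Big\|\le CK(\sqrt{NT}+T).$$
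This is Bernstein's inequality on a net of the sphere; see the proof of Theorem 4.6.1 in Vershynin (2018).

**(F2)** If a probability density on a convex set is proportional to $e^{-V}$ with $\nabla^2V\succeq cI$, then $\mathrm{Var}(f)\le c^{-1}\mathrm E\|\nabla f\|^2$ (Brascamp and Lieb, 1976).

### B.1 Proof of Theorem 1

*Chain models.* Put $n=\lfloor N/p\rfloor$, and fix $m\le p$ and $\nu_1,\dots,\nu_m\ge3$. For $s\in[0,1/2]$, let $\varphi_s$ be the following Gaussian density of $(g_t,h_{1t},\dots,h_{mt})\in\mathbb R^{m+1}$. The mean of $h_{1t}$ is one and the other means are zero. The covariance is tridiagonal, with diagonal $(1,\dots,1,1+s)$ and adjacent entries $1/4$. Its eigenvalues lie in $[1/2,2]$. Denote its $h$ block by $\Sigma_s$.

Given $b_1,\dots,b_m\in\mathbb R^n$, put $\Delta=\operatorname{diag}(\Delta_j)$ with $\Delta_j=\|b_j\|^2-\nu_j$. In the chain model $(s,b)$, the pairs $(g_t,h_t)$ are i.i.d. with density proportional to $\varphi_s\exp(h_t^\top\Delta h_t/2)$. The $j$th group of $n$ assets has returns

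$$
R_j=b_jh_j^\top+U_j,
$$

where $h_j\in\mathbb R^T$ is the path of the $j$th factor and $U_j$ is independent standard Gaussian noise.

If $\|\Delta\|\le1/4$, then $\Sigma_h=(\Sigma_s^{-1}-\Delta)^{-1}$ has eigenvalues in $[4/9,4]$. The law of $g_t$ given $h_t$ does not depend on $\Delta$. The chain model therefore has the form (3), with

$$
\beta=\operatorname{diag}(b_1,\dots,b_m)\Sigma_h^{1/2},\qquad \gamma=4\eta^\top=\Sigma_h^{1/2}\Sigma_s^{-1}e_1,\qquad \Sigma_z\in[1/2,1].
$$

Here $1/3\le\|\gamma\|\le4$. For decreasing $\nu_j$, we also have $\nu_j/3\le\sigma_j(\beta)^2\le5\nu_j$. The premium $\pi(s,\Delta)=\|\gamma\|^2/4$ is smooth, and

$$
\partial_s\pi(s,0)=-\tfrac14\big((\Sigma_s^{-1})_{1m}\big)^2=-\tfrac14\big(4^{1-m}/\det\Sigma_s\big)^2\le-c.\tag{B.1}
$$

*Embedding.* Use a chain for the $m$ weakest factors, with $\nu_j=3\lambda_{p-m+j}$, and let its observed factor be $g_{1t}$. Each remaining latent factor $j$ is independent and unpriced, and has strength $\lambda_j$ on its own group of $n$ assets. Leftover assets, and observed factors beyond the $k$th, are standard noise.

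For (a), require $m\le p-k+1$, and let $g_{2t},\dots,g_{kt}$ be the first $k-1$ latent factors plus standard noise. Everything added to the chain is independent of it and has a fixed law. For (b), allow any $m\le p$, and take rows $2,\dots,k$ of $\eta$ orthonormal and orthogonal to the first row. The estimator does not see these factors. In both cases the model lies in $\mathcal P_k$, and a lower bound for the chain applies to it.

*The terms $T^{-1/2}$ and $1/\lambda_p$.* Take $m=1$, $s=0$ and $\Delta=0$, so that $\eta\gamma\asymp1$. The parameters in this paragraph are those of the chain. First compare $\gamma$ with $(1-cT^{-1/2})\gamma$, setting $\xi$ equal to the premium in each model. The data are then the same random function of $(\gamma+v_t)_{t\le T}$, so the Kullback–Leibler divergence is $O(c^2)$. Le Cam's two-point bound gives risk $\gtrsim T^{-1/2}$.

Next, for $a\in\{0,1\}$, let

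$$
\beta_a=(1+a/\lambda_p)^{1/2}\beta,\qquad(\gamma_a,\eta_a)=(1+a/\lambda_p)^{-1/2}(\gamma,\eta),
$$

with $\Sigma_u=I+(1-a)\beta\beta^\top/\lambda_p$ and $\Sigma_z=1-\|\eta_a\|^2$. These two admissible models give the data the same law. Their premia differ by $\eta\gamma/(1+\lambda_p)$, so the risk is $\gtrsim1/\lambda_p$.

*The product term.* We may now assume that $T$ is large. Let $\theta_0$ be as in Lemma 1. For (a), build the chain from the indices $j\ge k$ with $3\lambda_j\sqrt{T/n}\le\theta_0$. Every other index contributes a bounded factor to (1), so we are done if there are no such indices. Otherwise the product in (1) is $\lesssim\bar\theta^{-2}$, and Lemma 1 gives the required bound. For (b), do the same over all $j\ge1$. □

### B.2 Proof of Theorem 2

We may assume that $T$ and $\lambda_p$ exceed a large constant, since otherwise $\rho_k\gtrsim1$.

*Step 1: population quantities.* Let $(\omega_i,q_i)$ be the eigenpairs of $\Omega=\mathrm E(r_tr_t^\top)=\beta M\beta^\top+\Sigma_u$, in decreasing order. Weyl's inequality gives $\omega_i\ge\lambda_i$ for $i\le p$ and $\omega_i\le K$ for $i>p$.

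Let $\mathcal W$ have rows $w_i^\top=\omega_i^{-1/2}q_i^\top\beta W$, $i\le N$. Its first $p$ rows form $W_0=PW$, where $P$ has rows $\omega_i^{-1/2}q_i^\top\beta$. We have $PMP^\top\succeq(1-K/\lambda_p)I$. Since $P$ is square and $\Omega\succeq\beta M\beta^\top$,

$$
(1-K/\lambda_p)M^{-1}\preceq P^\top P\preceq\beta^\top\Omega^{-1}\beta\preceq M^{-1}.
$$

Thus $P$ and $P^{-1}$ are bounded, $\sigma_k(W_0)\gtrsim1$, and

$$
\|\Theta-\mathcal W^\top\mathcal W\|+\sum_{i>p}\|w_i\|^2\lesssim1/\lambda_p.\tag{B.2}
$$

Put $\phi_j(x)=x/(x+\kappa_j)$, and let $\Phi$ have rows $(\phi_1(\omega_i)w_i^\top,\dots,\phi_{\bar p}(\omega_i)w_i^\top)$. Define $H=\mathcal W^\top\Phi$ and $L=\Phi^*\Phi$. The blocks of $H$ are

$$
H_j=\sum_i\phi_j(\omega_i)w_iw_i^\top.\tag{B.3}
$$

For real $x$ we have $\phi_j^*\phi_l=(\kappa_j^*\phi_j^*-\kappa_l\phi_l)/(\kappa_j^*-\kappa_l)$. Hence $L$ is obtained from $H$ by the formula in S2.

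From now on we work on the event $\mathcal A$ of Lemma 3. Set $\epsilon=T^{-1/2}$, $\hat\epsilon=\epsilon+\|\hat H-H\|$ and $\tilde L=\hat L_++\epsilon I$. The bounds on $\kappa_j$ give $\|\hat L-L\|\lesssim\hat\epsilon$. Since $L\succeq0$, it follows that $\|\tilde L-L\|\lesssim\hat\epsilon$.

*Step 2: approximation by ridge portfolios.* Take $D$ from Lemma 2, and put $\Pi=\prod_{j=k}^p(1+\tau/\lambda_j)$. Since $\deg D\le\bar p$ and $D(0)=I$, partial fractions give

$$
\frac{D(x)}{\prod_j(1+x/\kappa_j)}=I-\sum_j\phi_j(x)a_j,\qquad a_j=\frac{D(-\kappa_j)}{\prod_{l\ne j}(1-\kappa_j/\kappa_l)}.
$$

Stack the $a_j$ into a matrix $a$. By Lemmas 2 and 3, $\|a\|\lesssim\Pi$.

Row $i$ of $E=\mathcal W-\Phi a$ is $w_i^\top D(\omega_i)/\prod_j(1+\omega_i/\kappa_j)$. It vanishes for $i\le p$. For $i>p$ its norm is $\lesssim\|w_i\|$, because $\omega_i\le K$ and $\operatorname{Re}\kappa_j\ge0$. By (B.2), $\|E\|^2\lesssim1/\lambda_p$.

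*Step 3: sampling error.* Let $b=\hat H^*-\tilde La=\Phi^*E+O(\hat\epsilon\Pi)$. Completing the square gives

$$
\hat H\tilde L^{-1}\hat H^*=\big(\hat Ha+a^*\hat H^*-a^*\tilde La\big)+b^*\tilde L^{-1}b.
$$

The term in parentheses equals $\mathcal W^\top\mathcal W-E^*E+O(\hat\epsilon\Pi^2)$. Also $L\preceq C(\hat\epsilon/\epsilon)\tilde L$, so $\|\Phi\tilde L^{-1}\Phi^*\|\lesssim\hat\epsilon/\epsilon$. The last term is therefore $O\big(\hat\epsilon/(\epsilon\lambda_p)+\hat\epsilon^2\Pi^2/\epsilon\big)$. Altogether,

$$
\|\hat\Theta-\Theta\|\lesssim(\hat\epsilon/\epsilon)^2\big(1/\lambda_p+\epsilon\Pi^2\big).
$$

By (4), $\|\hat\gamma_g-\gamma_g\|\wedge1\lesssim\|\hat\Theta-\Theta\|$. Lemma 3 gives $\mathrm E(\hat\epsilon^21_{\mathcal A})\lesssim\epsilon^2$ and $\mathrm P(\mathcal A^c)\lesssim1/T$. Since $(1+\tau/\lambda_j)^2\lesssim1+N/(T\lambda_j^2)$, the bound follows.

Without Assumption A.3, use $D(x)=\prod_{i\le p}(1-x/\omega_i)I$ in Step 2. □

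### B.3 Proof of Theorem 3

*Upper bound.* Only the polynomial $D$ in B.2 needs to change. We may assume that $\lambda$ is large. Put $A=\beta^\top\beta$ and $\Lambda=\operatorname{diag}(\omega_1,\dots,\omega_p)$. The eigenvalue equation for $\Omega$ gives $\Lambda P=PMA+O(1)$, so

$$
\mathrm{Kr}(\Lambda/\lambda,W_0)=P\,\mathrm{Kr}(MA/\lambda,W)+O(1/\lambda).
$$

Now $MA=A+\gamma(\gamma^\top A)$, and $\gamma$ is a column of $W$. Hence $\mathrm{Kr}(MA/\lambda,W)$ equals $\mathrm{Kr}(A/\lambda,W)$ times a bounded block triangular matrix with identity diagonal blocks. Assumption A.4 then gives $\sigma_p(\mathrm{Kr}(\Lambda/\lambda,W_0))\gtrsim1$.

It follows that $\lambda\Lambda^{-1}W_0=\sum_{j=0}^{m-1}(\Lambda/\lambda)^jW_0B_j$ for some bounded $B_j$. The polynomial $D(x)=I-\sum_{j=0}^{m-1}(x/\lambda)^{j+1}B_j$ satisfies $w_i^\top D(\omega_i)=0$ for $i\le p$, and $\|D(x)\|\lesssim(1+|x|/\lambda)^m$. Steps 2 and 3 apply with $\Pi=(1+\tau/\lambda)^m$.

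*Lower bound.* Split the latent factors into at most $d$ independent chains of length at most $m$, the first of length exactly $m$. Give each chain its own observed factor, and set all $\nu_j=3\lambda$. Leftover series are noise. Hold every chain but the first fixed, with $s=0$ and $\Delta=0$.

At $\Delta=0$, a chain contributes the block $\frac14\Sigma_s^{-1/2}\mathrm{Kr}(3\Sigma_s,e_1)$ to the matrix in Assumption A.4. This block has full row rank, because $\Sigma_s$ is tridiagonal with nonzero adjacent entries. By continuity, Assumption A.4 holds uniformly for $\|\Delta\|\le\theta_0$ when $\theta_0$ is small and $K_0$ is large. It also survives the bounded rescalings in the two-point arguments of B.1. Apply those arguments to the first chain, and apply Lemma 1 when $3\lambda\sqrt{T/n}\le\theta_0$. □

### B.4 Proof of Proposition 1

Normalize $\|\hat w\|=1$. The squared correlation is then at most $\|\beta^\top\hat w\|^2$. Put $\sigma^2=2\lambda/N$ and $F=\gamma\iota^\top+V$. Given the sample and $F$, the rows of $\beta$ are independent Gaussian vectors with covariance $(\sigma^{-2}I+FF^\top)^{-1}$. The conditional mean $\bar\beta$ satisfies

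$$
\mathrm E\|\bar\beta\|_{\mathrm F}^2=N\,\mathrm E\operatorname{tr}\big[\sigma^2I-(\sigma^{-2}I+FF^\top)^{-1}\big]\le N\sigma^4\,\mathrm E\operatorname{tr}(FF^\top)\lesssim T\lambda^2/N.
$$

Hence $\mathrm E\|\beta^\top\hat w\|^2\le\mathrm E\|\bar\beta\|_{\mathrm F}^2+p\sigma^2\lesssim T\lambda^2/N$. □

### B.5 Technical Lemmas and Their Proofs

**Lemma 1.** *Put $\theta_j=\nu_j\sqrt{T/n}$ and $\bar\theta=\prod_{j\le m}\theta_j$. Let $\theta_0$ be sufficiently small and $T$ sufficiently large, depending only on $p$. If all $\theta_j\le\theta_0$, the minimax risk for the premium over chain models with $\|\Delta\|\le\theta_0$ is $\gtrsim(1+\sqrt T\bar\theta^2)^{-1}$.*

*Proof.* Constants in this proof depend only on $p$, and not on $\theta_0$. Note that $T\le n$ and $\nu_jT/n\le\theta_j^2$.

*Step 1: a prior with an explicit likelihood.* Write $b_j=(\nu_j/n)^{1/2}\tilde b_j$, and let $\mathsf n$ denote a standard Gaussian density. Let $\mathsf Q_s$ be the unnormalized measure for $\mathbf x=(\tilde b,g,h,U)$ with density

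$$
\mathsf n(\tilde b)\,\mathsf n(U)\prod_t\varphi_s(g_t,h_t)\,\exp\Big(\tfrac12\sum_j\Delta_j\|h_j\|^2\Big).
$$

Conditionally on $b$ with $\Delta\preceq I/4$, this is the chain model $(s,b)$. After the substitution $U_j=R_j-b_jh_j^\top$, the terms $\|b_j\|^2\|h_j\|^2$ cancel, and the density becomes

$$
\mathsf n(\tilde b)\,\mathsf n(R)\prod_t\varphi_s(g_t,h_t)\,\exp\sum_j\big(b_j^\top R_jh_j-\tfrac12\nu_j\|h_j\|^2\big).
$$

Therefore

$$
b_j\mid(R,g,h)\sim\mathcal N(\nu_jR_jh_j/n,\ \nu_jI/n).\tag{B.4}
$$

Integrating out $b$ leaves the factor $\exp(h^\top\Xi h/2)$. Here $h$ stacks the $h_j$, and $\Xi$ is block diagonal with blocks $\Xi_j=\nu_j(R_j^\top R_j/n-I)$.

Under $\varphi_s$, the law of $h$ given $g$ is $\mathcal N(\mathbf a,J)$, where $\mathbf a=e_1\otimes(\iota+g/4)$ and $J=(\Sigma_s-e_1e_1^\top/16)\otimes I_T$. The eigenvalues of $J$ lie in $[1/2,2]$. So for $\|\Xi\|\le1/4$, the marginal density of the data is

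$$
\mathsf n(R)\,\mathsf n(g)\det(I-J\Xi)^{-1/2}\exp(\mathbf a^\top\mathcal V\mathbf a/2),\qquad\mathcal V=\Xi(I-J\Xi)^{-1}.
$$

Since $\partial_s\mathcal V=\mathcal V(\partial_sJ)\mathcal V$, its logarithmic derivative in $s$ is

$$
S_s=\tfrac12\operatorname{tr}\mathcal V_{mm}+\tfrac12\|\mathcal V_{m1}(\iota+g/4)\|^2,\tag{B.5}
$$

where the subscripts index $T\times T$ blocks.

*Step 2: truncation.* Define the following sets, with each condition imposed for all $j$:

$$
\begin{aligned}
\mathcal B&=\{\Delta_j\le\theta_j\},\qquad\mathcal B_0=\{|\Delta_j|\le\theta_j\},\\
\mathcal C&=\mathcal B\cap\{\|g\|^2+\|h\|^2\le C_1T\},\\
\mathcal G'&=\mathcal C\cap\{\|U_j^\top U_j-nI\|\le C_1\sqrt{nT},\ \|U_j^\top b_j\|\le C_1\sqrt{\nu_jT}\},\\
\mathcal E&=\{\|\Xi_j\|\le C_2\theta_j,\ \|g\|^2\le C_1T\},\qquad\mathcal G=\mathcal G'\cap\mathcal B_0.
\end{aligned}
$$

Given $b\in\mathcal B$, the pairs $(g_t,h_t)$ are i.i.d. Gaussian with bounded mean and covariance, and $U$ is standard Gaussian. For large $C_1$, Gaussian tail bounds and (F1) give $\mathsf Q_s(\mathcal B\setminus\mathcal G')\le Ce^{-cT}\mathsf Q_s(\mathcal B)$. The expansion

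$$
R_j^\top R_j=\|b_j\|^2h_jh_j^\top+h_jb_j^\top U_j+U_j^\top b_jh_j^\top+U_j^\top U_j\tag{B.6}
$$

and the identity $\nu_jT=\theta_j\sqrt{nT}$ show that $\mathcal G'\subset\mathcal E$ for large $C_2$. For small $\theta_0$, both $\mathcal B$ and $\mathcal E$ have finite measure.

Conversely, fix data in $\mathcal E$. Then $h$ is Gaussian with precision $J^{-1}-\Xi\succeq I/4$ and mean of norm $O(\sqrt T)$. Also $\|R_j\|\lesssim\sqrt n$. Outside probability $Ce^{-cT}$, the mean $\bar b_j$ in (B.4) therefore has norm $O(\theta_j)$. With $\chi\sim\mathcal N(0,I_n)$ independent of $h$, we can write

$$
\Delta_j=\|\bar b_j\|^2+2(\nu_j/n)^{1/2}\bar b_j^\top\chi+\nu_j(\|\chi\|^2/n-1).
$$

Outside probability $Ce^{-cT}$, the first two terms are $O(\theta_j^2)$ and the third is at most $\theta_j/2$ in absolute value. Thus $\mathsf Q_s(\mathcal E\setminus\mathcal B_0)\le Ce^{-cT}\mathsf Q_s(\mathcal E)$.

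Since $(\mathcal B\cup\mathcal E)\setminus\mathcal G\subset(\mathcal B\setminus\mathcal G')\cup(\mathcal E\setminus\mathcal B_0)$, we conclude:

$(\star)$ The normalized restrictions of $\mathsf Q_s$ to $\mathcal B_0$, $\mathcal C$, $\mathcal E$ and $\mathcal G$ are within $Ce^{-cT}$ of one another in total variation.

*Step 3: concentration.* The set $\mathcal C$ is convex. On it, the Hessian of $\frac12\Delta_j\|h_j\|^2$ in $(\tilde b_j,h_j)$ has diagonal blocks $(\nu_j\|h_j\|^2/n)I\preceq C\theta_0^2I$ and $\Delta_jI\preceq\theta_0I$. Its off-diagonal block $2\nu_j\tilde b_jh_j^\top/n$ has norm $O(\theta_0)$. The negative log density of $\mathsf Q_s$ therefore has Hessian $\succeq I/4$ on $\mathcal C$. By (F2), under $\mathsf Q_s(\cdot\mid\mathcal C)$,

$$
\mathrm{Var}(f)\le4\,\mathrm E\|\nabla f\|^2.\tag{B.7}
$$

*Step 4: the data laws are close.* Between any two points of $\mathcal G$, the maps $\mathbf x\mapsto\|b_j\|^2$ and $\mathbf x\mapsto U_j^\top b_j$ have Lipschitz constants $O(\nu_j/\sqrt n)$ and $O(\sqrt{\nu_j})$. By (B.6), $R_j^\top R_j$ is Lipschitz in Frobenius norm with constant

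$$
O\big(\nu_jT/\sqrt n+\nu_j\sqrt T+\sqrt{\nu_jT}+\sqrt n\big)=O(\sqrt n).
$$

So $\Xi_j$ has Lipschitz constant $O(\theta_j/\sqrt T)$. The identity $\mathcal V-\mathcal V'=(I-\Xi J)^{-1}(\Xi-\Xi')(I-J\Xi')^{-1}$ then shows that $\operatorname{tr}\mathcal V_{mm}$ has Lipschitz constant $O(1)$.

Now expand $\mathcal V=\sum_{l\ge1}\Xi(J\Xi)^{l-1}$. Block $(m,1)$ of the $l$th term is a sum of products $\Xi_{j_1}\cdots\Xi_{j_l}$ over walks from $m$ to $1$, with coefficients at most $2^l$. Because $J$ is block tridiagonal, there are at most $3^l$ such walks, and each visits every index. This block thus vanishes for $l<m$, and otherwise has norm at most $(6C_2)^l\bar\theta\,\theta_0^{l-m}$. Changing one factor at a time bounds its Lipschitz constant by the same quantity times $Cl/\sqrt T$. Summing over $l$, we find that $\mathcal V_{m1}$ has norm $O(\bar\theta)$ and Lipschitz constant $O(\bar\theta/\sqrt T)$.

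By (B.5), $S_s$ has Lipschitz constant $O(1+\sqrt T\bar\theta^2)$ on $\mathcal G$, and $|S_s|\lesssim T$ on $\mathcal E$. Extend it from $\mathcal G$ to the whole space with the same two bounds, by McShane's extension followed by truncation. Apply (B.7) to the extension, and use $(\star)$ to return to $\mathsf Q_s(\cdot\mid\mathcal E)$. Under that law,

$$
\mathrm E|S_s-\mathrm ES_s|\lesssim1+\sqrt T\bar\theta^2.
$$

The set $\mathcal E$ depends only on the data, so $S_s-\mathrm ES_s$ is the score of the data law under $\mathsf Q_s(\cdot\mid\mathcal E)$. Set $\delta=c_1/(1+\sqrt T\bar\theta^2)$, and integrate over $s\in[0,\delta]$. For small $c_1$, the data laws at $s=0$ and $s=\delta$ are within $1/8$ in total variation. By $(\star)$, the data laws under $\mathsf Q_0(\cdot\mid\mathcal B_0)$ and $\mathsf Q_\delta(\cdot\mid\mathcal B_0)$ are within $1/4$. Both are mixtures of admissible chain models.

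*Step 5: the premia are separated.* Let $\bar\Delta(s)$ be the mean of $\Delta$ under $\mathsf Q_s(\cdot\mid\mathcal C)$. On $\mathcal C$, the gradients of $\Delta_j$ and of $Z_s=\sum_t\partial_s\log\varphi_s(g_t,h_t)$ have norms $O(\theta_0/\sqrt T)$ and $O(\sqrt T)$. By (B.7),

$$
\mathrm{Var}(\Delta_j)\lesssim\theta_0^2/T,\qquad|\partial_s\bar\Delta_j(s)|=|\mathrm{Cov}(\Delta_j,Z_s)|\lesssim\theta_0.
$$

Together with $(\star)$, the first bound gives $\|\bar\Delta(s)\|\lesssim\theta_0$. For small $\theta_0$, (B.1) now yields

$$
\pi(0,\bar\Delta(0))-\pi(\delta,\bar\Delta(\delta))\ge c\delta.
$$

Under each mixture, the premium is within $C\theta_0/\sqrt T$ of the corresponding value with probability at least $0.95$. Since $\delta\ge c_1/(2\sqrt T)$, this distance is below $c\delta/4$ when $\theta_0$ is small.

An estimator with error below $c\delta/4$ would thus distinguish the two mixtures. By Step 4, its error is at least $c\delta/4$ with probability at least $(1-1/4-0.1)/2$ under one of them. □

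**Lemma 2.** *Let $W_0$ have rows $w_1^\top,\dots,w_p^\top$, with $\|W_0\|\lesssim1$ and $\sigma_k(W_0)\gtrsim1$. Let $\omega_i\ge\lambda_i$. There is a square matrix polynomial $D$ of degree at most $p-k+1$ such that $D(0)=I$, $w_i^\top D(\omega_i)=0$ for $i\le p$, and*

$$
\|D(x)\|\lesssim\prod_{j=k}^p(1+|x|/\lambda_j)\quad\text{for all }x\in\mathbb C.
$$

*Proof.* Let $(E_1,E_2)$ be orthogonal, with $E_1$ holding the first $k$ left singular vectors of $W_0$. Choose a bounded $Z$ with $W_0Z=E_1$. Put $B(x)=I-x\operatorname{diag}(1/\omega_i)$, $B_{ab}=E_a^\top BE_b$, $W_a=E_a^\top W_0$ and $q=\det B_{22}$. If $k=p$, take $q=1$ and omit the empty blocks. Define

$$
\begin{aligned}
X&=q\big[E_1W_1+E_2B_{22}^{-1}(W_2-B_{21}W_1)\big],\\
D&=qI+qZ\big[(B_{11}-B_{12}B_{22}^{-1}B_{21}-I)W_1+B_{12}B_{22}^{-1}W_2\big].
\end{aligned}
$$

Both are polynomials, and $D(0)=I$. Multiplying by $E_1^\top$ and by $E_2^\top$ verifies that $BX=W_0D$. Row $i$ of $B(\omega_i)$ is zero, so $w_i^\top D(\omega_i)=0$.

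By the Schur formula and Cramer's rule, $q$ and the entries of $q(B_{11}-B_{12}B_{22}^{-1}B_{21})$ and $qB_{12}B_{22}^{-1}$ are, up to sign, minors of $(B_{ab})$ of order at most $p-k+1$. A minor of order $l$ has degree at most $l$, and is bounded by the product of the $l$ largest singular values. The singular values are $|1-x/\omega_i|\le1+|x|/\lambda_i$. □

**Lemma 3.** *Under Assumptions A.1 and A.2, there is an event $\mathcal A$ with $\mathrm P(\mathcal A^c)\lesssim1/T$ on which, for all $j$ and all $l\ne j$,*

$$
\operatorname{Re}\kappa_j\ge0,\qquad\operatorname{Im}\kappa_j\ge\tau,\qquad|\kappa_j|\lesssim\tau,\qquad|\kappa_j-\kappa_l|\ge\tau.
$$

*Moreover, $\mathrm E(\|\hat H_j-H_j\|^21_{\mathcal A})\lesssim1/T$, with $H_j$ as in (B.3).*

*Proof.* We may assume that $T$ is large.

*Step 1: the penalties.* Put $A=\beta^\top\beta$, $f_t=A^{-1}\beta^\top r_t$ and $\varepsilon_t=r_t-\beta f_t$. Then $\varepsilon_t$ is the projection of $u_t$ off the columns of $\beta$. Diagonalizing its covariance gives

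$$
\Gamma=T^{-1}F^\top AF+\Gamma_0,\qquad\Gamma_0=T^{-1}\sum_is_i\zeta_i\zeta_i^\top,
$$

where $0<s_i\le K$ and the $\zeta_i=(\zeta_{it})_{t\le T}$ are independent $\mathcal N(0,I_T)$ vectors.

Let $\bar s=\sum_is_i/T$. On the event in (F1), Weyl's inequality gives $|\ell_t-\bar s|\lesssim\tau$ for $t>p$, so $\tau\le\hat\tau\lesssim\tau$. For $t>\bar p$, the points $\ell_t+\mu_j$ lie in the closed right half-plane, and in the disc with center $3\mathrm ij\hat\tau$ and radius $\hat\tau$. Inversion preserves that half-plane and maps the disc to a disc. Their harmonic mean $\kappa_j$ therefore lies in both sets, which proves the four bounds. On the same event,

$$
\mu_j\in\mathcal D=\{\mu:|\mu+\bar s|\le C\tau,\ \operatorname{Im}\mu\ge2\tau\}.
$$

*Step 2: the noise resolvent.* Stack $f_t$ and $y_t$ into $x_t$. Gaussian regression gives $x_t=x_t^0+\sum_ic_i\zeta_{it}$, where $x_t^0$ is independent of the $\zeta_i$ and has bounded fourth moments, and $\sum_i\|c_i\|^2\lesssim1$. Fix $\mu$ with $\operatorname{Im}\mu\ge\tau$, and define

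$$
\mathcal R=(\Gamma_0+\mu I)^{-1},\qquad\kappa(\mu)=T/\operatorname{tr}\mathcal R,\qquad\hat B(\mu)=T^{-1}X\mathcal RX^\top,
$$

$$
B(\kappa)=\kappa^{-1}\mathrm E(x_t^0x_t^{0\top})+\sum_i(s_i+\kappa)^{-1}c_ic_i^\top.
$$

We have $\|\mathcal R\|\le1/\tau$ and $\operatorname{Im}\kappa(\mu)\ge\tau$. We claim that

$$
\mathrm E\|\hat B(\mu)-B(\kappa(\mu))\|_{\mathrm F}^2\lesssim1/(T\tau^2).\tag{B.8}
$$

The joint law of the $\zeta_i$ is invariant under rotations of $\mathbb R^T$. So for fixed unit vectors $a,a'\in\mathbb R^T$,

$$
\mathrm E|a^\top(\mathcal R-\kappa(\mu)^{-1}I)a'|^2\lesssim\frac1{T\tau^2},\qquad
\mathrm E\Big\|T^{-1/2}a^\top\mathcal R\sum_i\zeta_ic_i^\top\Big\|^2\lesssim\frac1{T\tau^2}.
$$

Conditioning on $X^0$, and using the $L^2$ rate $T^{-1/2}$ of its sample second moments, handles all terms that involve $X^0$.

The remaining term is $\sum_{i,l}q_{il}c_ic_l^\top$, where $q_{il}=T^{-1}\zeta_i^\top\mathcal R\zeta_l$. Define $q_{il}'$ in the same way, with $\zeta_i$ deleted from $\Gamma_0$. With $\kappa=\kappa(\mu)$, the resolvent identity gives

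$$
q_{il}=(1-s_iq_{ii})q_{il}',\qquad q_{ii}-\frac1{s_i+\kappa}=(1-s_iq_{ii})\frac{\kappa}{s_i+\kappa}\Big(q_{ii}'-\frac1\kappa\Big).
$$

The factor $1-s_iq_{ii}$ is bounded in $L^4$, and $|\kappa/(s_i+\kappa)|\le1+K$. Deleting $\zeta_i$ changes $\operatorname{tr}\mathcal R$ by at most $1/\tau$. Integrating first over $\zeta_i$ shows that $q_{ii}'-1/\kappa$, and $q_{il}'$ for $l\ne i$, have $L^4$ norms $O(1/(\tau\sqrt T))$.

The triangle inequality now controls the diagonal sum. The variables $q_{il}$, $i<l$, are orthogonal in $L^2$, since changing the sign of one $\zeta_i$ leaves $\Gamma_0$ unchanged. This controls the off-diagonal sum and proves (B.8).

*Step 3: random penalties.* The difference in (B.8) is analytic in $\mu$ on the upper half-plane. Its squared norm at a point of $\mathcal D$ is at most its average over the disc of radius $\tau$ about that point. The union of these discs has area $O(\tau^2)$. Hence (B.8) holds with $\sup_{\mu\in\mathcal D}$ inside the expectation.

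By interlacing, the empirical distribution functions of $(\ell_t)_{t>\bar p}$ and of the eigenvalues of $\Gamma_0$ differ uniformly by $O(1/T)$. The function $x\mapsto1/(x+\mu_j)$ has total variation $O(1/\tau)$. Thus $|1/\kappa_j-1/\kappa(\mu_j)|\lesssim1/(T\tau)$, and so $\|B(\kappa_j)-B(\kappa(\mu_j))\|\lesssim1/(T\tau)$. On the event in (F1), the quantity

$$
\varrho=\tau\max_j\|\hat B(\mu_j)-B(\kappa_j)\|+\|T^{-1}YY^\top-\mathrm E(y_ty_t^\top)\|+\Big\|T^{-1}\sum_tg_t-\xi\Big\|
$$

therefore has second moment $O(1/T)$. Let $\mathcal A$ be the intersection of that event with $\{\varrho\le c\}$, for a small $c$.

*Step 4: restoring the factors.* Partition matrices according to $(f_t,y_t)$, and put

$$
\mathcal F(B)=B_{yy}-B_{yf}(A^{-1}+B_{ff})^{-1}B_{fy}.
$$

Woodbury's identity gives $T^{-1}Y(\Gamma+\mu_jI)^{-1}Y^\top=\mathcal F(\hat B(\mu_j))$.

The same identity holds in population. On square integrable random variables, define $\mathcal K_0\chi=\varepsilon_t^\top\mathrm E(\varepsilon_t\chi)$ and $\mathcal K\chi=r_t^\top\mathrm E(r_t\chi)$. Then

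$$
B(\kappa)=\mathrm E\big[x_t(\mathcal K_0+\kappa)^{-1}x_t^\top\big],\qquad\mathcal K\chi=\mathcal K_0\chi+f_t^\top A\,\mathrm E(f_t\chi).
$$

The nonzero eigenvalues of $\mathcal K$ are the $\omega_i$, with unit eigenvectors $\omega_i^{-1/2}q_i^\top r_t$ in the notation of B.2. The inner products of these eigenvectors with $y_t$ are the $w_i$. Hence

$$
H_j=\mathrm E(y_ty_t^\top)-\kappa_j\mathcal F(B(\kappa_j)).
$$

On $\mathcal A$ we have $\|B(\kappa_j)\|\lesssim1/\tau$ and $-\operatorname{Im}B_{ff}(\kappa_j)\succeq(c/\tau)\mathrm E(f_tf_t^\top)\succeq(c/\tau)I$. Since $A^{-1}$ is real and symmetric, $\|(A^{-1}+B_{ff})^{-1}\|\lesssim\tau$, whatever the strengths. The same bound holds for $\hat B$ because $\varrho$ is small. Consequently,

$$
\|\mathcal F(\hat B(\mu_j))-\mathcal F(B(\kappa_j))\|\lesssim\varrho/\tau.
$$

Finally, $\hat Y=(I+O(\varrho))Y$. Thus $\|\hat H_j-H_j\|\lesssim\varrho$ on $\mathcal A$. □
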